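# Generating Fewer Strategies in Zero-Sum Games with a Limited Range of Skill

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Bowling, and Burch showed that an ε-Nash equilibrium of a finite symmetric zero-sum game can be found with $ROS_\epsilon$ generalized best responses, where $ROS_\epsilon$ is the range of skill of the game. We change the rule by which their algorithm selects its next strategy. The new rule keeps their bound and satisfies a second one: if $ROS_\delta<2^k$ and $\epsilon\ge Ck^4(\ln k)\,\delta$, for an absolute constant $C$, then it stops within $O(k^3)$ iterations. Under this condition, $O(k^7)$ ordinary exact best responses give a 2ε-Nash equilibrium. Thus a polylogarithmic loss in accuracy makes the dependence on the range of skill polylogarithmic instead of linear. For any fixed $\gamma>0$, we also reach accuracy $(1+\gamma)\epsilon$ with a number of ordinary best responses nearly linear in $ROS_\epsilon$. For algorithms that discover strategies only through response oracles, we show that a polylogarithmic loss is necessary for polylogarithmically many calls, and that linearly many calls are necessary when $\gamma<1/3$.

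## Introduction

Must a player pass through every level of skill on the way to mastering a game? Zinkevich, Bowling, and Burch (2007) count these levels by the *range of skill*: the length of the longest list of strategies in which each beats all earlier ones by a given margin. Their algorithm builds such a list until it cannot be extended, at which point a mixture of its members is an approximate equilibrium. The range of skill therefore bounds the number of iterations, however many strategies the game has.

This guarantee has two weaknesses. First, the range of skill can be very large. Hansen, Miltersen, and Sørensen (2008) showed that it exceeds 100,000 for Tic-Tac-Toe and can be almost exponential in the size of a game tree. Second, each iteration needs a *generalized* best response, which is itself the solution of a game. Assos and colleagues (Assos *et al.* 2023) analyze a related method that uses only ordinary best responses. They bound its iterations through the threshold dimension of the mixed strategies, a close relative of the range of skill, and spend about $1/\epsilon^2$ best responses per iteration when payoffs lie in $[0,1]$. We know of no earlier bound that is polylogarithmic in either measure.

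In this paper we show that most levels can be skipped. Suppose that the range of skill at margin δ is $R$. Our algorithm reaches accuracy $O(\delta\log^4R\,\log\log R)$ in $O(\log^3R)$ iterations. The proof has two parts. A long run of the algorithm produces a payoff matrix with large singular values, and from such a matrix we construct a far longer ranked list of mixed strategies.

We then turn to ordinary best responses. The accuracy above takes $O(\log^7R)$ of them, and accuracy $(1+\gamma)\delta$, for fixed $\gamma>0$, takes $R$ times a power of $\log R$. Finally, we prove lower bounds for oracle algorithms, which show that the loss in accuracy cannot be removed.

## Foundations

Throughout, $G$ is a finite symmetric zero-sum game with pure strategies $S$ and utility $u(s,s')=-u(s',s)$, extended bilinearly to the mixed strategies $\Delta(S)$. An asymmetric game can be made symmetric by having each player take both seats. Write $M=\max u$.

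A **best-response oracle** takes $\sigma\in\Delta(S)$ and returns a pure strategy $BR(\sigma)$ that exactly maximizes $u(\cdot,\sigma)$, breaking ties arbitrarily. We call σ an **ε-Nash equilibrium** if the pair $(\sigma,\sigma)$ is one, that is, if $u(BR(\sigma),\sigma)\le\epsilon$.

**Definition 1** (Zinkevich, Bowling, & Burch 2007) *Mixed strategies $\sigma_1,\dots,\sigma_N$ form an **ε-ranked list** if $u(\sigma_i,\sigma_j)>\epsilon$ whenever $i>j$. The largest such $N$ is the **range of skill** $ROS_\epsilon(G)$.*

If $u(s,s')>N\epsilon$, then $N+1$ equally spaced mixtures of $s'$ and $s$ form an ε-ranked list. Hence
$$M\le\epsilon\,ROS_\epsilon(G).\tag{1}$$

Given a list $\sigma_1,\dots,\sigma_t$, the **payoff vector** of a strategy $z$ is $r_t(z)=(u(z,\sigma_i))_{i\le t}$. For $q$ in the probability simplex $\Delta_t$, write $\sigma(q)=\sum_iq_i\sigma_i$, so that $u(z,\sigma(q))=q\cdot r_t(z)$. The strategies that can extend the list form the convex set
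$$Z_t=\{z\in\Delta(S):u(z,\sigma_i)>\epsilon\text{ for all }i\le t\}.$$
A **safest mixture** is a $\sigma(q)$ minimizing $\max_zu(z,\sigma(q))$. By the minimax theorem, it is an ε-Nash equilibrium exactly when $Z_t$ is empty.

We write $|\cdot|$ for the Euclidean norm. Inequalities between vectors are coordinatewise. Constants are absolute unless stated otherwise.

## The Algorithm

The Double Oracle Algorithm (McMahan, Gordon, & Blum 2003) adds a best response to an equilibrium of the strategies found so far. It can take exponentially many iterations in the size of a game's description (Zhang & Sandholm 2024). The Range-of-Skill Algorithm of Zinkevich and colleagues instead adds a **generalized best response**, a strategy that maximizes the smallest coordinate of $r_t(z)$.

Their analysis uses only the fact that the new strategy lies in $Z_t$, so we are free to choose it differently. We score the whole payoff vector by a log-determinant. The score is inspired by the volumetric barrier of Vaidya (1996), but it is computed from the payoffs among listed strategies, so it needs no coordinates for the strategy space.

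**Definition 2** *Let $U_t=(u(\sigma_i,\sigma_j))_{i,j\le t}$ and $\rho=\epsilon/1000$, and put*
$$A_t=I+\rho^{-2}U_t^\top U_t,\qquad B_t=100\rho^2A_t,\qquad L_t(d)=\ln\det\big(I+\operatorname{diag}(d)B_t\big).$$
*The **barrier** at a vector $s\in\mathbf R^t$ with positive coordinates is*
$$F_t(s)=\max_{d\ge0}\Big(L_t(d)-\sum_id_is_i^2\Big).$$
*We abbreviate $F_t(r_t(z))$ to $F_t(z)$, and put $\Phi_t=\inf_{z\in Z_t}F_t(z)$.*

The maximum is attained because $L_t$ grows only logarithmically. Let $\eta=1/1600$.

**Algorithm 1: (Volumetric Range-of-Skill Algorithm)**

1. Let $\sigma_1$ be any strategy.
2. For $t=1,2,\dots$:
   - (a) If $Z_t$ is empty, return a safest mixture of $\sigma_1,\dots,\sigma_t$.
   - (b) Otherwise, choose any $\sigma_{t+1}\in Z_t$ with $F_t(\sigma_{t+1})\le\Phi_t+\eta$.

The algorithm does not need to know the range of skill.

**Theorem 1** *There is a constant $C\ge1$ such that the following holds for every finite symmetric zero-sum game $G$ and every $\epsilon>0$. Algorithm 1 returns an ε-Nash equilibrium within $ROS_\epsilon(G)$ iterations. If $k\ge2$ is an integer such that*
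$$ROS_\delta(G)<2^k\quad\text{for some }0<\delta\le\frac{\epsilon}{Ck^4\ln k},\tag{2}$$
*then it also returns within $Ck^3$ iterations.*

The range of skill enters the second bound through the following lemma, which we prove in the next section.

**Lemma 1** *There is a positive integer $c_0$ with the following property. Suppose that $ROS_\delta(G)<2^k$ for an integer $k\ge2$, and put $\tau_m=63\,\delta km\ln(8m)$. Then the singular values $\lambda_1,\dots,\lambda_m$ of the payoff matrix of any $m$ mixed strategies satisfy*
$$\prod_{i=1}^m\max\{1,\lambda_i/\tau_m\}\le e^{c_0k^3}.$$

We first collect some properties of the barrier. Expanding in principal minors gives
$$e^{L_t(d)}=\sum_{J\subseteq\{1,\dots,t\}}\det\big((B_t)_{J,J}\big)\prod_{i\in J}d_i,$$
and all the coefficients are positive.

**(P1)** If $d$ attains $F_t(s)$ and $\omega_i=d_is_i^2$, then for every $h\in\mathbf R^t$,
$$L_t\big((d_ie^{h_i})_i\big)\ge L_t(d)+\omega\cdot h.$$
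Indeed, the left side is convex in $h$, being the logarithm of a sum of exponentials. Its gradient at $0$ is ω, because $h=0$ maximizes the left side minus $\sum_i\omega_ie^{h_i}$.

**(P2)** $F_t$ is convex and coordinatewise nonincreasing, and $F_t(\beta s)\le F_t(s)+2t\ln(1/\beta)$ for $0<\beta\le1$. To see this, substitute $d_i=\omega_i/s_i^2$. By the expansion, each property holds for fixed ω, and each survives maximization over ω.

**(P3)** Put $\Lambda_t=\ln\det A_t\ge0$. If $Z_t$ is nonempty, then
$$0\le\Phi_t\le\ln\det(I+B_t/\epsilon^2)\le10^{-4}t+\Lambda_t.$$
The first inequality comes from $d=0$. The second uses the same substitution, together with $s_i\ge\epsilon$ and $\prod_{i\in J}\omega_i\le e^{\sum_i\omega_i}$. The third holds because $B_t/\epsilon^2=10^{-4}A_t$ and $A_t\succeq I$.

**(P4)** Both $\Phi_t$ and $\Lambda_t$ are nondecreasing. With $r=r_t(\sigma_{t+1})$, the leading $t\times t$ block of $A_{t+1}$ is $A_t+\rho^{-2}rr^\top$. Hence $L_{t+1}(d,0)\ge L_t(d)$, and since $Z_{t+1}\subseteq Z_t$ we get $\Phi_{t+1}\ge\Phi_t$. The Schur complement of that block is at least $1$, since $A_{t+1}\succeq I$. Therefore
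$$\Lambda_{t+1}\ge\Lambda_t+\ln\big(1+100\,r^\top B_t^{-1}r\big).\tag{3}$$

In each iteration, one of these two quantities increases by a constant.

**Lemma 2** *If $t\ge2$ and Algorithm 1 generates $\sigma_{t+1}$, then $\Lambda_{t+1}\ge\Lambda_t+\ln2$ or $\Phi_t\ge\Phi_{t-1}+1/800$.*

**Proof:** Put $x=\sigma_t$, $z=\sigma_{t+1}$, and $y=(x+z)/2$. All three lie in $Z_{t-1}$. For $i<t$, write
$$u(y,\sigma_i)=s_i,\qquad u(z,\sigma_i)=(1+a_i)s_i,\qquad u(x,\sigma_i)=(1-a_i)s_i,$$
where $|a_i|<1$. Let $d$ attain $F_{t-1}(y)$, and put $\omega_i=d_is_i^2$ and $V=\sum_i\omega_ia_i^2$.

Using the weights $d_i/(1-a_i)^2$ at $x$, (P1) gives
$$F_{t-1}(x)\ge F_{t-1}(y)-2\sum_i\omega_i\ln(1-a_i)\ge F_{t-1}(y)+2\,\omega\cdot a.$$
The choice of $x$ ensures $F_{t-1}(x)\le F_{t-1}(y)+\eta$, so $2\,\omega\cdot a\le\eta$.

At $z$, use the weights $d_i'=d_i\exp(-2a_i+a_i^2/2)$ for $i<t$, and $d'_t=0$. Since $2\ln(1+a)\le2a-a^2/2$ on $(-1,1)$, we have $d_i'u(z,\sigma_i)^2\le\omega_i$ for $i<t$. By (P1) and (P4),
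$$L_t(d')-\sum_id_i'u(z,\sigma_i)^2\ge F_{t-1}(y)-2\,\omega\cdot a+\frac V2\ge\Phi_{t-1}-\eta+\frac V2.\tag{4}$$

Assume that $\Lambda_{t+1}<\Lambda_t+\ln2$. We claim that
$$F_t(z)\ge\Phi_{t-1}-\eta+1/400.\tag{5}$$
This suffices, because $\Phi_t\ge F_t(z)-\eta$. If $V\ge1/200$, then (5) follows from (4), so suppose that $V<1/200$.

Let $\phi_i$ be the columns of $B_t^{1/2}$, and put $H=I+\sum_{i<t}d'_i\phi_i\phi_i^\top$, so that $L_t(d')=\ln\det H$. Put
$$w=B_t^{-1/2}\big(r_t(z)-r_t(x)\big).$$
By (3), $|B_t^{-1/2}r_t(z)|\le1/10$. The same bound holds for $r_t(x)$, which is a row of $U_t$ and so satisfies $100\,r_t(x)r_t(x)^\top\preceq B_t$. Thus $|w|\le1/5$. Moreover, $w\cdot\phi_i=2a_is_i$ for $i<t$, so
$$w^\top Hw\le\frac1{25}+4e^{5/2}V<\frac13.$$
On the other hand, $w\cdot\phi_t=u(z,x)-u(x,x)=u(z,x)$. The Cauchy–Schwarz inequality now gives $\phi_t^\top H^{-1}\phi_t\ge3u(z,x)^2$.

Raise $d'_t$ from $0$ to $1/u(z,x)^2$. This multiplies the determinant by at least $4$ and adds $1$ to the subtracted sum in (4). The left side of (4) grows by at least $\ln4-1>1/400$, which proves (5). ■

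**Proof of Theorem 1:** The generated list is ε-ranked, which gives the first bound. The output is an ε-Nash equilibrium because $Z_t$ is empty.

Now assume (2), and suppose that the list reaches length $m=2000c_0k^3$. Applying Lemma 2 for $t=2,\dots,m-1$, and using (P3) and (P4), we get
$$m-2\le\frac{\Lambda_m}{\ln2}+800\,\Phi_{m-1}\le0.08m+802\,\Lambda_m.$$
Since $\tau_m=O(\delta k^4\ln k)$, a large enough $C$ ensures $\tau_m\le\rho/100$. Lemma 1, applied to $U_m$, then gives
$$\Lambda_m=\sum_i\ln\Big(1+\frac{\lambda_i^2}{\rho^2}\Big)\le\sum_i\Big(10^{-4}+2\ln\max\{1,\lambda_i/\tau_m\}\Big)\le10^{-4}m+2c_0k^3=0.0011m.$$
Thus $m-2<0.97m$, which is false for $m\ge2000$. Taking $C\ge2000c_0$ completes the proof. ■

When the range of skill grows slowly as the margin shrinks, the finer margin in (2) costs little.

**Corollary 1** *Fix $p>0$, and let $A\ge2$ and $0<\epsilon\le1$. Constants here may depend on $p$.*

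*(a) If $\log_2ROS_\delta(G)\le A\ln^p(2/\delta)$ for all $\delta\in(0,1]$, then (2) holds with $k=O(A\ln^p(2A/\epsilon))$.*

*(b) If $p<1/4$ and $\log_2ROS_\delta(G)\le A\delta^{-p}$ for all $\delta\in(0,1]$, then (2) holds with $k$ polynomial in $A/\epsilon$.*

**Proof:** Take $\delta=\epsilon/(Ck^4\ln k)$. In (a) it suffices that $A\ln^p(2Ck^5/\epsilon)<k$, which holds for a large multiple of the stated value. In (b) it suffices that $A(Ck^4\ln k/\epsilon)^p<k$, which holds for a polynomial $k$ because $4p<1$. ■

So where the earlier theorem guarantees polynomially many iterations in $1/\epsilon$ at every accuracy, Theorem 1 guarantees polylogarithmically many.

The change of selection rule is needed for this. Let $\epsilon\le1/2$, and take three pure strategies $o,s,s'$ with $u(s,o)=u(s',o)=2\epsilon$ and $u(s',s)=1$. Starting from $o$, no strategy can beat the whole list by more than $2\epsilon$. The mixtures $(1-\mu)s+\mu s'$ with $\mu=0,2\epsilon,4\epsilon,\dots$ are therefore successive generalized best responses, and the original algorithm can take $\Omega(1/\epsilon)$ iterations. Members of a δ-ranked list are more than δ apart in $\ell_1$, so $ROS_\delta=O(\delta^{-2})$ for $\delta\le1$. Algorithm 1 thus takes $O(\log^3(1/\epsilon))$ iterations.

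## Range of Skill and Rank

We now prove Lemma 1. Like Hansen, Miltersen, and Sørensen (2008), we build long ranked lists by making strategies compare numbers.

We start from a standard representation of this comparison by prefixes. For $x\in\{0,1\}^b$, define the complex vector
$$\xi_x=\sum_{l=1}^b\mathrm i^{\,x_l}\,\mathbf e_{x_1\cdots x_{l-1}},$$
where $\mathrm i^2=-1$ and the unit vectors $\mathbf e$ are indexed by binary strings of length less than $b$. Read $x$ as an integer, and let $\langle v,w\rangle=\sum_lv_l\overline{w_l}$. Only the first position where $x$ and $y$ differ contributes an imaginary part, so
$$|\xi_x|=\sqrt b,\qquad\operatorname{Im}\langle\xi_x,\xi_y\rangle=\operatorname{sign}(x-y).\tag{6}$$

A random projection to dimension $O(b^3)$ approximately preserves (6). This is the known upper bound on the approximate rank of a triangular matrix (see Kashin, Malykhin, & Ryutin 2018). Our vectors must also describe probability distributions, so we need to place them inside a prescribed set.

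A standard Gaussian vector in $\mathbf C^n$ has independent $N(0,1)$ real and imaginary parts. We use two concentration inequalities (Ledoux 2001; Vershynin 2018). A 1-Lipschitz function of a standard Gaussian vector exceeds its median, or its mean, by more than $h$ with probability at most $e^{-h^2/2}$. By Bernstein's inequality, a sum of $n$ independent variables of bounded subexponential norm deviates from its mean by more than $h\le n$ with probability at most $2e^{-ch^2/n}$.

**Lemma 3** *There is a positive integer $c_1$ with the following property. Let $b\ge1$ and $n=c_1b^3$. Let $Q\subseteq\mathbf C^n$ be a closed set that is within distance $3$ of a standard Gaussian vector with probability at least $1/2$. Then there are $v_x\in Q$, for $x\in\{0,1\}^b$, such that*
$$n/b\le\operatorname{Im}\langle v_x,v_y\rangle\le3n/b\quad\text{whenever }x>y.$$

**Proof:** Let Γ have independent standard Gaussian columns in $\mathbf C^n$, and put $g_x=\Gamma\xi_x/\sqrt b$. Each $g_x$ is standard Gaussian. For $x>y$, the quantity $\operatorname{Im}\langle g_x,g_y\rangle$ has mean $2n/b$ by (6). It is a sum of $n$ independent terms, each a difference of two products of standard normal variables. Consider the conditions
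$$\big|\operatorname{Im}\langle g_x,g_y\rangle-2n/b\big|\le\frac n{2b},\qquad|g_x|\le2\sqrt n,\qquad\operatorname{dist}(g_x,Q)\le6\sqrt b.$$
They fail with probabilities at most $2e^{-cc_1b/4}$, $e^{-n/6}$, and $e^{-9b/2}$, respectively. There are at most $4^b$ conditions of the first kind and $2^b$ of each other kind. For large $c_1$, some Γ satisfies them all.

Let $v_x$ be a point of $Q$ nearest to $g_x$. This replacement changes each inner product by at most
$$24\sqrt{bn}+36b\le(24\sqrt{c_1}+36)b^2.$$
For large $c_1$, this is at most $c_1b^2/2=n/(2b)$. ■

Now let $U$ be the payoff matrix of $m$ mixed strategies. Since $U$ is real and skew-symmetric, there are orthonormal vectors $e_1,f_1,e_2,f_2,\dots$ and numbers $\theta_1\ge\theta_2\ge\dots>0$ with
$$U=\sum_l\theta_l\big(f_le_l^\top-e_lf_l^\top\big).$$
The nonzero singular values of $U$ are the $\theta_l$, each counted twice.

**Lemma 4** *Let $j,b\ge1$ be integers. If at least $jc_1b^3$ of the $\theta_l$ are at least $\theta=7\cdot9^j\,\delta bm\ln(8m)$, then $ROS_\delta(G)\ge2^{jb}$.*

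**Proof:** Put $n=c_1b^3$ and split the first $jn$ indices into $j$ groups of size $n$. For group $a$, define a real-linear map $T_a:\mathbf C^n\to\mathbf R^m$ by
$$T_av=\sum_{l\in\text{group }a}\theta_l^{-1/2}\big((\operatorname{Re}v_l)e_l+(\operatorname{Im}v_l)f_l\big).$$
Then $(T_av)^\top U(T_{a'}w)$ equals $\operatorname{Im}\langle v,w\rangle$ if $a=a'$, and is zero otherwise. Let $\nu_{a,i}$ be the norm of the $i$th row of $T_a$, viewed as a real matrix. We have $\sum_i\nu_{a,i}^2\le2n/\theta$, and hence $\sum_i\nu_{a,i}\le\sqrt{2nm/\theta}$.

Put
$$\kappa=\sqrt{2\ln(8m)},\qquad\alpha_a=\frac{3^{-a}}{\kappa\sqrt{2nm/\theta}}\quad(a=1,\dots,j).$$
The numbers $\kappa\sum_a\alpha_a\nu_{a,i}$ sum over $i$ to at most $1/2$. So there is a probability vector $p$ with $p_i\ge\kappa\sum_a\alpha_a\nu_{a,i}$ for all $i$. Define
$$Q_a=\big\{v:\ \mathbf 1^\top T_av=0,\ \ p^\top UT_av=0,\ \ |(T_av)_i|\le\kappa\nu_{a,i}\text{ for all }i\big\}.$$

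We check that Lemma 3 applies to $Q_a$. Let $g$ be standard Gaussian, and let $g'$ be its orthogonal projection onto the real subspace given by the two equations. Then $\mathbf E|g-g'|^2\le2$, so $|g-g'|>3$ with probability at most $2/9$. Each $(T_ag')_i$ is centered Gaussian with variance at most $\nu_{a,i}^2$, so $g'\notin Q_a$ with probability at most $2me^{-\kappa^2/2}=1/4$. These probabilities sum to less than $1/2$. Let $v^a_x\in Q_a$ be the vectors given by the lemma.

For a tuple $X=(x^1,\dots,x^j)$ of $b$-bit strings, put
$$p_X=p+\sum_a\alpha_aT_av^a_{x^a}.$$
By the definitions of $p$ and $Q_a$, this is a probability vector, and
$$p_X^\top Up_Y=\sum_a\alpha_a^2\operatorname{Im}\langle v^a_{x^a},v^a_{y^a}\rangle.$$
Suppose that $X>Y$ lexicographically, and let $a$ be the first index where they differ. Earlier terms vanish, and term $a$ is at least $\alpha_a^2n/b$. Later terms have total absolute value at most $3(n/b)\sum_{a'>a}\alpha_{a'}^2\le\frac38\alpha_a^2n/b$. Therefore
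$$p_X^\top Up_Y\ge\frac58\cdot\frac{\alpha_j^2n}{b}=\frac{5\,\theta}{32\cdot9^j\,bm\ln(8m)}>\delta.$$
The $2^{jb}$ mixtures $p_X$ form a δ-ranked list. ■

**Proof of Lemma 1:** For $j\ge1$, let $N_j$ be the number of $l$ with $\theta_l\ge9^{j-1}\tau_m$. For $j\le k$, take $b=\lceil k/j\rceil$, so that $jb\ge k$ and $b\le\min\{k,2k/j\}$. Lemma 4 gives
$$N_j<jc_1b^3\le8c_1k^3/j^2.$$
For $j>k$ we have $N_j=0$, since $\theta_1\le mM<m2^k\delta$ by (1). Each $\theta_l\ge\tau_m$ is counted by at least $\log_9(\theta_l/\tau_m)$ of the $N_j$. Hence
$$\sum_i\ln\max\{1,\lambda_i/\tau_m\}\le2\ln9\sum_jN_j=O(k^3).\qquad■$$

Lemma 1 also limits the length of Gaussian elimination on payoff matrices. The **pivoting procedure** keeps a set of rows and a set of columns, initially empty, whose square submatrix is nonsingular. Given a row $g$, let $\hat g$ be the linear combination of kept rows that agrees with $g$ on the kept columns. If $|g_i-\hat g_i|>\tau$ for some $i$, the procedure **pivots**: it keeps row $g$ and column $i$.

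**Corollary 2** *Suppose that $ROS_\delta(G)<2^k$ for an integer $k\ge2$. Put $D=c_0k^3$ and $\tau=e\,\tau_{2D}=O(\delta k^4\log k)$. On any matrix of payoffs between mixed strategies, the procedure pivots fewer than $D$ times. In particular, the payoff matrix of $G$ is entrywise within τ of a matrix of rank less than $D$.*

**Proof:** A pivot multiplies the absolute determinant of the kept submatrix by $|g_i-\hat g_i|$, so after $D$ pivots it would exceed $\tau^D$. That submatrix lies inside the payoff matrix of $2D$ strategies, and passing to a submatrix does not increase singular values. By Lemma 1, its absolute determinant is at most $\tau_{2D}^De^D=\tau^D$, a contradiction. For the last statement, pivot on the payoff matrix of $G$ as long as possible and replace each row $g$ by $\hat g$. ■

## Ordinary Best Responses: A Further Improvement

We now count ordinary best responses instead of iterations. An **oracle algorithm** is given $M$ and one pure strategy. It may evaluate payoffs between strategies it has seen and request responses to mixtures of them. It must output such a mixture. We count only the response calls.

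Zinkevich and colleagues note that their method of computing a generalized best response from ordinary ones might generate every pure strategy. Multiplicative weights, as used by Assos and colleagues, reduces the cost to $O((M/\gamma\epsilon)^2\log t)$ calls at precision $\gamma\epsilon$. However, $M/\epsilon$ can be as large as the range of skill. Part (b) below replaces its square by a polylogarithmic factor.

**Theorem 2** *Let $G$ be a finite symmetric zero-sum game and let $\epsilon>0$. There are oracle algorithms, using only ordinary exact best responses, with the following guarantees.*

*(a) If (2) holds, a 2ε-Nash equilibrium is found with $O(k^7)$ calls.*

*(b) Let $R=ROS_\epsilon(G)$. For every $0<\gamma\le1$, a $(1+\gamma)\epsilon$-Nash equilibrium is found with $O\big(R\log^{14}(2R)\cdot\gamma^{-2}\log(2/\gamma)\big)$ calls.*

Both parts use the classical center-of-gravity method, with a certificate of the kind studied by Nemirovski, Onn, and Rothblum (2010).

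**Lemma 5** *Let $Q$ be a nonempty compact convex set of dimension at most $\ell$, where $\ell\ge1$, and let $\beta,W>0$. We choose points $q_n\in Q$ one at a time. After each choice we receive a vector $a_n$ such that $a_n\cdot q$ varies by at most $W$ over $Q$. The points can be chosen so that, after $O(\ell\log(2+W/\beta))$ steps, some probability vector α satisfies*
$$\sum_n\alpha_n\,a_n\cdot(q-q_n)\ge-\beta\quad\text{for all }q\in Q.$$

**Proof:** If $W\le\beta$, or if some $a_n\cdot q$ is constant on $Q$, put all the weight on that step. Otherwise, work in the affine hull of $Q$. Let $q_n$ be the centroid of what remains of $Q$, and retain the part where $a_n\cdot(q-q_n)\le0$. A halfspace through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum 1960).

If some $q\in Q$ had $a_n\cdot(q-q_n)<-\beta$ for all $n$, then all of $q+(\beta/W)(Q-q)$ would be retained. This set has at least a $(\beta/W)^\ell$ fraction of the original volume, which is impossible after the stated number of steps. The minimax theorem now gives α. ■

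**Proof of Theorem 2(a):** We carry out iteration $t$ of Algorithm 1 with two applications of Lemma 5 to $\Delta_t$. In both, $x_n=BR(\sigma(q_n))$.

In the first, take $a_n=r_t(x_n)$ and $\beta=\epsilon/2$. If ever $a_n\cdot q_n\le2\epsilon$, return $\sigma(q_n)$. Otherwise, every coordinate of $r_t(z_0)$ is at least $3\epsilon/2$, where $z_0=\sum_n\alpha_nx_n$. In particular, $Z_t$ is nonempty.

In the second, put $\mu=\eta/(4t)$ and $\beta=\mu\epsilon/2$. Let $w_n$ minimize $F_t$ over
$$\{s\in[\epsilon,M]^t:\ q_n\cdot s\le q_n\cdot r_t(x_n)\},$$
and take $a_n=r_t(x_n)-w_n$, so that $W=3M$ suffices. Because $x_n$ is a best response, this set contains $r_t(z)$ for every $z\in Z_t$. Hence $F_t(w_n)\le\Phi_t$.

Put $z_1=\sum_n\alpha_nx_n$ and $w=\sum_n\alpha_nw_n$. Then $F_t(w)\le\Phi_t$ by convexity. Since $a_n\cdot q_n\ge0$, the lemma gives $r_t(z_1)\ge w-\beta\mathbf1$. Therefore $z=(1-\mu)z_1+\mu z_0$ satisfies
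$$r_t(z)>(1-\mu)w+\mu\epsilon\mathbf1\ge\epsilon\mathbf1.$$
So $z\in Z_t$, and by (P2),
$$F_t(z)\le F_t(w)+2t\ln\frac1{1-\mu}\le\Phi_t+\eta.$$
Thus $z$ is a valid choice of $\sigma_{t+1}$.

The iteration costs $O(t\log(2+tM/\epsilon))$ calls. By Theorem 1 there are at most $Ck^3$ iterations, and $M<2^k\epsilon$ by (1). The total is $O(k^7)$. ■

For part (b) the list may be long, so we cannot afford Lemma 5 in dimension $t$. Instead, we apply it to the low-rank part of the payoffs, inside a ball so small that the remainder hardly matters. Minimizing over small balls is a known technique (Carmon *et al.* 2023), and we choose the centers by maximum entropy, as in totally corrective boosting (Warmuth, Liao, & Rätsch 2006).

Let $k\ge2$ be the least integer with $R<2^k$. Take $D$ and τ from Corollary 2 with $\delta=\epsilon$, and put $\zeta=\gamma\epsilon/(8\tau)$.

**Algorithm 2: (Extending a Ranked List)**

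1. Given $\sigma_1,\dots,\sigma_t$, set $P=\Delta_t$ and start the pivoting procedure with no rows.
2. While $P$ is nonempty:
   - (a) Let $p$ maximize entropy over $P$, and put $Q=\{q\in\Delta_t:\|q-p\|_1\le\zeta\}$.
   - (b) Apply Lemma 5, with $\beta=\gamma\epsilon/4$, to the orthogonal projection of $Q$ onto the span of the kept rows. Lift each chosen point to some $q_n\in Q$, and let $x_n=BR(\sigma(q_n))$ and $g_n=r_t(x_n)$. If $g_n\cdot q_n\le(1+\gamma)\epsilon$, return the equilibrium $\sigma(q_n)$. If $g_n$ causes a pivot, restart (b). Otherwise, supply $a_n=\hat g_n$.
   - (c) Record $x=\sum_n\alpha_nx_n$, and remove from $P$ every $q$ with $u(x,\sigma(q))>\epsilon$.
3. Return a mixture of the recorded strategies that lies in $Z_t$.

**Proof of Theorem 2(b):** When $P$ is empty, every $\sigma(q)$ loses by more than ε to some recorded strategy. The mixture in step 3 therefore exists by the minimax theorem. We append it to the list and run Algorithm 2 again. The list stays ε-ranked, so an equilibrium is returned within $R$ runs.

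Consider one run. When step (b) finishes, each $g_n$ in its last attempt satisfies $\|g_n-\hat g_n\|_\infty\le\tau$. Thus, for every $q\in Q$,
$$u(x,\sigma(q))\ge\sum_n\alpha_n\,g_n\cdot q_n+\sum_n\alpha_n\,\hat g_n\cdot(q-q_n)-2\zeta\tau>(1+\gamma)\epsilon-\frac{\gamma\epsilon}4-\frac{\gamma\epsilon}4>\epsilon.$$
So step (c) removes all of $Q$ from $P$, and the next center is more than ζ from $p$ in $\ell_1$. Entropy is 1-strongly concave in this norm by Pinsker's inequality. Its maximum over the convex set $P$ therefore falls by at least $\zeta^2/2$. It starts at $\ln t<k$ and stays nonnegative, so the loop runs at most $1+2k/\zeta^2$ times.

By Corollary 2 there are fewer than $D$ restarts. Each attempt at (b) has $\ell=D$ and $W=2(M+\tau)$, and so costs $O(k^3(k+\log(2/\gamma)))$ calls by (1). Since $1/\zeta=O(k^4\log k/\gamma)$, a run costs $O(k^{14}\gamma^{-2}\log(2/\gamma))$ calls.

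Finally, $k$ need not be known. Start with the guess $2$. Whenever the number of pivots reaches the corresponding $D$, increase the guess by one and repeat the current run. The guess never exceeds $k$, so this adds fewer than $k\le R+1$ runs, each within the same bound. ■

## Lower Bounds

Let $G_n$ be the game on $\{1,\dots,n\}$ with $u(i,j)=\operatorname{sign}(i-j)$, and let $vG_n$ be this game with payoffs multiplied by $v>0$. It is a standard hard case for response oracles (Zhang & Sandholm 2024; Li & Huang 2026). To use it here, we must bound its range of skill over mixed strategies.

The proof uses Hilbert's inequality: any finite matrix with entries $1/(i-j)$ off the diagonal and zeros on it has operator norm at most π. This inequality is also used to bound the discrepancy of the comparison matrix (Srinivasan & Yehudayoff 2023).

**Lemma 6** *For all $n$, $ROS_{3/4}(G_n)=n$. There is a constant $c_2$ such that $ROS_\alpha(G_n)\le n^{c_2/\sqrt\alpha}$ for all $n$ and all $0<\alpha\le1$.*

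**Proof:** If $p$ and $q$ share a median, a draw from $p$ is at most an independent draw from $q$ with probability at least $1/4$. Hence $u(p,q)\le3/4$. Members of a $3/4$-ranked list thus have distinct medians, and the pure strategies attain length $n$.

For the second claim, we may assume $n\ge2$. Put $h=\lceil\alpha^{-1/2}\rceil$ and $b=\lceil\log_2n\rceil$. Cutting a distribution $p$ at its quantiles writes it as an average of distributions $p_1,\dots,p_h$. Here $p_j$ is supported on $I_j=[t_{j-1},t_j]$, for integers $1=t_0\le\dots\le t_h=n$.

Split an α-ranked list into at most $n^h$ classes according to these intervals. In each class, fix a member $o$ and split again into at most $\lceil4/\alpha\rceil$ parts, on each of which $u(p,o)$ varies by at most $\alpha/2$. If $p$ is ranked above $q$ in the same part, then
$$u(p-o,q-o)=u(p,q)-u(p,o)+u(q,o)>\alpha/2.$$

Each $p_j-o_j$ has total mass zero. So $u(p_j-o_j,q_l-o_l)$ vanishes unless $I_j$ and $I_l$ intersect and neither is a single point. At most $3h$ pairs $(j,l)$ remain.

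Identify the pure strategies with $b$-bit strings in order, and extend ξ from (6) linearly. Then $|\xi(p_j-o_j)|\le2\sqrt b$. Let $X_p$ concatenate the vectors $\xi(p_j-o_j)/h$ over the remaining pairs $(j,l)$, and let $Y_q$ concatenate the vectors $\xi(q_l-o_l)/h$. We obtain
$$u(p-o,q-o)=\operatorname{Im}\langle X_p,Y_q\rangle,\qquad|X_p|^2,\ |Y_q|^2\le12b/h.$$
Index a part of size $N$ by rank. Hilbert's inequality gives
$$\alpha N(\ln N-1)\le\frac\alpha2\sum_{i\ne j}\frac1{|i-j|}\le\sum_{i\ne j}\frac{\operatorname{Im}\langle X_i,Y_j\rangle}{i-j}\le\frac{12\pi bN}h.$$
The logarithm of the length of the whole list is therefore at most
$$h\ln n+\ln\lceil4/\alpha\rceil+1+\frac{12\pi b}{h\alpha}=O(\alpha^{-1/2}\ln n).\qquad■$$

**Theorem 3** *There are constants $c,A>0$ such that the following hold for a worst-case initial strategy and worst-case tie-breaking. They apply to all oracle algorithms, even randomized ones that may request generalized best responses.*

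*(a) For every integer $R\ge1$, every $\epsilon>0$, and $0\le\gamma<1/3$, some game with $ROS_\epsilon=R$ requires $R-1$ calls to find a $(1+\gamma)\epsilon$-Nash equilibrium.*

*(b) For every integer $R\ge1$, every $\delta>0$, and every $K\ge1$, some game with $ROS_\delta\le R$ requires $R^{c/\sqrt K}-2$ calls to find a $K\delta$-Nash equilibrium.*

*(c) For every $0<\epsilon\le1/2$, some game with $\log_2ROS_\delta\le A\delta^{-1/2}$ for all $\delta>0$ requires $2^{1/\sqrt\epsilon}-2$ calls to find an ε-Nash equilibrium.*

**Proof:** In $vG_n$, give the algorithm strategy $1$. If it has seen $1,\dots,j$ with $j<n$, answer its next call with $j+1$. This wins the maximum amount $v$ against everything seen, so it is a valid answer to either kind of call. Until $n$ has been seen, every possible output loses $v$ to $n$. Any accuracy below $v$ therefore takes $n-1$ calls.

For (a), take $v=4\epsilon/3$ and $n=R$. For (b), take $v=2K\delta$ and $n=\lfloor R^{1/(c_2\sqrt{2K})}\rfloor$. For (c), take $v=2\epsilon$ and $n=\lfloor2^{1/\sqrt\epsilon}\rfloor$, noting that $ROS_\delta=1$ when $\delta\ge v$. In each case Lemma 6 gives the stated range of skill. ■

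Part (a) shows that Theorem 2(b) is optimal up to logarithmic factors for fixed $\gamma<1/3$. Part (b) shows that guaranteeing polylogarithmically many calls requires $K=\Omega((\log R/\log\log R)^2)$, while Theorem 2(a) achieves $K=O(\log^4R\,\log\log R)$.

## Conclusion

A finite symmetric zero-sum game with range of skill $R$ at margin δ is, up to an error of δ times a power of $\log R$, a game of rank $O(\log^3R)$. At that accuracy, a different selection rule lets the Range-of-Skill Algorithm finish in $O(\log^3R)$ iterations, and the original guarantee still holds at every accuracy.

The results are asymptotic, with large constants, and we make no claim about performance in poker. The exponent of the loss in accuracy remains open between 2 and 4. Correspondingly, when $\log ROS_\delta=O(\delta^{-p})$, polynomially many best responses in $1/\epsilon$ suffice for $p<1/4$, and no oracle algorithm achieves this for $p=1/2$. We do not know where between these values the change occurs.
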